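# Null Distribution and Local Power of the Quadratic Copula Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Copula Divergence of Cheng, Li and Ke (2026) is estimated by the Wasserstein distance between probit-transformed ranks and the standard Gaussian measure. Its null distribution is obtained there by simulation. We determine its asymptotic form for the quadratic cost. For two, three and four independent variables, $n$ times the squared statistic is asymptotically normal, with variance asymptotic to $2\log\log n$, $2\log n$ and $(\log n)^3/24$, respectively. For two variables we also find the constant term of the variance and the exact local power. The test has no asymptotic power beyond its level at the parametric rate, and its detection threshold for a Gaussian correlation has order $n^{-1/2}(\log\log n)^{1/4}$. The proof also gives limit laws for the optimal matching of Gaussian samples up to dimension four.

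*Keywords:* independence test, Monge–Ampère equation, normal scores, optimal matching, random permutation

## 1 Introduction

Optimal transport measures dependence by the cost of moving a joint distribution to the product of its marginals (Mordant and Segers, 2022). Cheng, Li and Ke (2026) remove the influence of the marginals by first making them standard Gaussian, and call the result Copula Divergence. Its estimator depends only on ranks, so one null distribution serves every feature in a screening problem. Their false discovery procedure simulates this distribution. We ask what the simulation approximates, and how weak a dependence it can detect.

The largest population value of the divergence is known (Schrott, 2026), but null fluctuations of transport costs are harder to obtain. The central limit theorem of del Barrio and Loubes (2019) degenerates under the null. For Gaussian samples on the line, the limit is a weighted chi-square series (del Barrio, Giné and Utzet, 2005). In the plane, Ledoux (2017) and Talagrand (2018) found the order of the mean cost, and Caglioti and Pieroni (2023) found its constant. Ledoux and Zhu (2019) treat the mean in higher dimensions.

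The closest work is that of Feng and Mordant (2026), on independent uniform points in the flat torus. There $nW_2^2$ has bounded variance and a non-Gaussian limit in dimensions two and three. In dimension four it has a normal limit with variance asymptotic to $(\log n)/(16\pi^2)$. Feng (2026) covers higher-dimensional tori.

These results do not apply to Copula Divergence, for two reasons. First, ranks are dependent. Second, the Gaussian reference has no translation invariance and no lower density bound. The spacing between points ranges from $n^{-1/d}$ to about $(\log n)^{-1/2}$, and the transport problem ceases to be nearly linear at the edge of the sample.

In this paper, we overcome both obstacles for $d=2,3,4$ variables. We use the linearization of Caracciolo et al. (2014) and Ambrosio, Stra and Trevisan (2019). We also use the idea of del Barrio and Loubes (2019) of applying the Efron–Stein inequality to a remainder through dual potentials. The main new step is a pointwise bound on the optimal displacement up to the edge of the sample. It plays the role that the regularity theory of Goldman, Huesmann and Otto (2021) plays for constant densities.

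Section 2 gives the null distribution, Section 3 gives the local power, and Section 4 discusses limitations. Appendix A contains auxiliary lemmas, and Appendix B proves the theorems.

## 2 Null Distribution of Copula Divergence

### 2.1 Copula Divergence and Its Estimator

Let $X_1,\dots,X_d$ have continuous distribution functions $F_1,\dots,F_d$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $P$ be the law of $Z=(\Phi^{-1}(F_j(X_j)))_{j\le d}$. Given $n$ independent observations, let $\pi_j(i)$ be the rank of observation $i$ in coordinate $j$. Put $a_i=\Phi^{-1}(i/(n+1))$ and $\widehat Z_i=(a_{\pi_1(i)},\dots,a_{\pi_d(i)})$, and define
$$CD=W_2(P,\gamma),\qquad \widehat{CD}=W_2\Big(\frac1n\sum_i\delta_{\widehat Z_i},\gamma\Big),\qquad \mathcal C_n=n\,\widehat{CD}^2 .$$
For $d=2$ these are the quantities of Cheng, Li and Ke with order $r=2$. For larger $d$ they measure departure from mutual independence. Let $m_n$ and $\sigma_n^2$ be the mean and variance of $\mathcal C_n$ under independence.

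### 2.2 Variance and Asymptotic Normality

**Theorem 2.1 (Null distribution).** *Let $d\in\{2,3,4\}$ and let $X_1,\dots,X_d$ be independent. Then $(\mathcal C_n-m_n)/\sigma_n\Rightarrow N(0,1)$. With $\gamma_E$ denoting Euler's constant, the variance is as follows.*

*(a) When $d=2$, $\ \sigma_n^2=2\log\log n+2(1+\gamma_E-\log2)-\pi^2/3+o(1)$.*

*(b) When $d=3$, $\ \sigma_n^2\sim2\log n$.*

*(c) When $d=4$, $\ \sigma_n^2\sim(\log n)^3/24$.*

**Theorem 2.2 (Known marginals).** *Replace the $\widehat Z_i$ by independent points $Z_i\sim\gamma$, and redefine $m_n$ and $\sigma_n$ accordingly. Then Theorem 2.1 holds with $+\pi^2/3$ in place of $-\pi^2/3$.*

Informally, the Gaussian drift decorrelates the transport potential near $x$ over distances of order $1/|x|$. A unit volume near $x$ then contributes variance about
$$\frac2{\pi|x|^2},\qquad \frac1{2\pi|x|},\qquad \frac{\log(n\gamma(x))}{16\pi^2}$$
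for $d=2,3,4$, where $\gamma(x)$ is the density. Integration over $|x|\le\sqrt{2\log n}$ gives the three rates. Every fixed bounded region contributes a vanishing share. This explains why the limit is normal even in dimensions where the torus limit is not.

## 3 Local Power of Copula Divergence

We now take $d=2$, the case used in marginal screening, and let $P$ depend on $n$.

**Condition 1.** The law $P$ has density $1+n^{-1/2}\eta_n$ with respect to $\gamma$, where $\int\eta_n^2\,d\gamma=o(\log\log n)$.

Condition 1 requires no smoothness and no fixed direction. It includes alternatives that a likelihood ratio test detects with probability tending to one.

**Theorem 3.1 (Local power).** *Under Condition 1,*
$$\frac{\mathcal C_n-m_n-n\,CD^2}{\sqrt{2\log\log n}}\Rightarrow N(0,1).$$
*In particular, if $n\,CD^2/\sqrt{2\log\log n}\to\lambda\in[0,\infty]$, the level-$\alpha$ permutation test based on $\widehat{CD}$ has limiting power $\Phi(\lambda-\Phi^{-1}(1-\alpha))$.*

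For a Gaussian copula with correlation $\varrho\to0$, we have $\int\eta_n^2\,d\gamma=n\varrho^2/(1-\varrho^2)$ and
$$CD^2=4-2\sqrt{1+\varrho}-2\sqrt{1-\varrho}\sim\varrho^2/2 .$$
Thus $\varrho=hn^{-1/2}(\log\log n)^{1/4}$ gives $\lambda=h^2/(2\sqrt2)$, whereas $\varrho=hn^{-1/2}$ gives limiting power $\alpha$. The Pitman efficiency relative to the normal-scores correlation test is therefore zero. In screening, a feature with correlation $hn^{-1/2}$ has the same uniform limiting $p$-value as an independent feature.

## 4 Conclusion and Discussion

The probit transformation makes the null law asymptotically normal, at the price of a diverging variance. For two variables this price grows very slowly, and our results give no reason to abandon simulated critical values.

The centering is the exact null mean. For $d=2$, the theorem of Caglioti and Pieroni (2023) and (B.3) below give $m_n\sim(\log n)^2/4$, but we do not expand $m_n$ to the precision $\sigma_n$. Our results concern the exact transport cost, rather than its sliced or quasi-Monte Carlo approximations. We do not treat $d\ge5$.

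## Appendix A. Auxiliary Lemmas

### A.1 Notation and Sampling Estimates

We treat the *rank model* of Theorem 2.1 and the *i.i.d. model* of Theorem 2.2 together. In both, $\mu$ is the empirical measure and $\nu=\mathbb E\mu=q_\#\gamma$. In the i.i.d. model $q$ is the identity. In the rank model it sends each coordinate in $\Phi^{-1}(((i-1)/n,i/n])$ to $a_i$.

Throughout, $n$ is large and $c,C$ are positive constants independent of $n$. We write $\mu(f)=\int f\,d\mu$ and $\langle x\rangle=1+|x|$. The norm $\|\cdot\|$ and inner product are those of $L^2(\gamma)$.

Let $\mathcal L=-\Delta+x\cdot\nabla$, with orthonormal Hermite eigenfunctions $\mathcal Lh_\alpha=|\alpha|h_\alpha$. Let $G$ be its inverse, set to zero on constants. Let $\Pi$ project onto the span of the $h_\alpha$ for which $\alpha$ has at least two nonzero entries (rank model) or at least one (i.i.d. model).

Integration by parts gives $\||x|f\|^2\le4\|\nabla f\|^2+2d\|f\|^2$ and $\|\nabla^2\zeta\|^2+\|\nabla\zeta\|^2=\|\mathcal L\zeta\|^2$. Hence $\mathsf m_k=\sum_{j\le k}\langle x\rangle^{k-j}|\nabla^j\zeta|$ satisfies
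$$\|\mathsf m_1\|\le C(\|\zeta\|+\|\nabla\zeta\|),\qquad \|\mathsf m_2\|\le C\|\mathcal L\zeta\|\quad\text{if }\gamma(\zeta)=0.\tag{A.1}$$

Put
$$R=\sqrt{2\log n},\qquad \rho(x)=n\gamma(x),\qquad N(x)=\rho(x)/R^d,\qquad B[h]=\{N\ge h\}.$$
If $|\log h|=O(\log R)$, the ball $B[h]$ has radius $R+O(\log R/R)$, and $n\gamma(B[h]^c)\asymp hR^{2d-2}$.

We use three elementary properties of $\nu$.

- For increasing $f\ge0$, $\nu(f(|\cdot|))\le2^d\gamma(f(|\cdot|))$. To see this, assign to each $a_i$ the adjacent outward interval of Gaussian mass $1/(n+1)$.
- For axis-parallel boxes $K$, $|\nu(K)-\gamma(K)|\le C/n$.
- The cell of $q$ containing $x\in B[1]$ has diameter at most $C/\rho(x)$.

**Lemma A.1.** *There is an exchangeable pair $(\mu,\mu')$ in which at most $2d$ points are replaced. Given $\mu$, each removed point has law $\mu$ and each inserted point has law at most $2\nu$. Every square-integrable statistic $\Theta$ satisfies*
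$$\operatorname{Var}\Theta\le Cn\,\mathbb E(\Theta(\mu)-\Theta(\mu'))_+^2.\tag{A.2}$$
*For Hilbert-valued $f$ and $\Xi=n(\mu-\nu)(f)$,*
$$\mathbb E|\Xi|^2\le Cn\nu(|f|^2),\qquad \mathbb E|\Xi|^4\le C\{n\nu(|f|^2)\}^2+Cn\nu(|f|^4).\tag{A.3}$$

*Proof.* In the i.i.d. model, (A.2) is the Efron–Stein inequality.

In the rank model, call a tuple $\tau$ of $d$ permutations of $\{1,\dots,2d\}$ *Latin* if $\tau_1(k),\dots,\tau_d(k)$ are distinct for every $k$. Choose a uniform ordered list of $2d$ distinct observations and a uniform Latin tuple acting on it. Replace each $\pi_j$ by $\pi_j\circ\tau_j$. Inverses of Latin tuples are Latin, so the pair is exchangeable. Each new point takes its coordinates from $d$ distinct uniform observations, so its law is at most $2\nu$.

Random transpositions have spectral gap $2/n$ (Diaconis and Shahshahani, 1981). By tensorization, $\operatorname{Var}\Theta$ is at most $Cn$ times the sum over $j$ of the mean squared change under a random transposition of $\pi_j$. Let $\tau$ consist of two disjoint cyclic $d\times d$ Latin squares. Composing $\tau_j$ with the transposition $(1,d+1)$ gives another Latin tuple. The triangle inequality between these two moves proves (A.2).

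Applying (A.2) to coordinates gives the first bound in (A.3). Applying it to $|\Xi|^2$ gives $\operatorname{Var}|\Xi|^2\le C\mathbb E[|\Xi|^2n(\mu+\nu)(|f|^2)]$. Cauchy–Schwarz and the first bound give the second. ∎

Let $B_+=B[R^{-30}]$, and let $\mu_+,\nu_+$ be the radial projections of $\mu,\nu$ onto $B_+$. Form $\gamma_+$ by spreading the mass $\gamma(B_+^c)$ uniformly over $B_+\setminus B[2R^{-30}]$. Put $\mathcal C_+=nW_2^2(\mu_+,\gamma_+)$. Modifying an optimal plan only on the moved mass shows that $|\mathcal C_n-\mathcal C_+|\le Cn\int_{B_+^c}|x|^2\,d(\mu+\gamma)$. By (A.3),
$$\mathbb E(\mathcal C_n-\mathcal C_+)^2\le CR^{-20}.\tag{A.4}$$

Set $(\beta,H_0)=(3/10,R)$ if $d\le3$, and $(\beta,H_0)=(1/4,R^2)$ if $d=4$. Set $H_1=R^{300}$. For $H\in\{H_0,H_1\}$ and a large constant $C_0$, define
$$s(x)=R^{-1}(H/N(x))^\beta,\qquad L(x)=H^{1/100}+C_0\log_+\rho(x).$$
On $B[H/3]$ we have $s\le2/R$ and $\rho s^d=H(N/H)^{1-\beta d}\ge cL$. When $d=2$, we even have $\rho s^2\ge cL\log^2(1/s)$ there. Also,
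$$n\int_{B[H/3]}s^4\,d\gamma\le\begin{cases}CHR^{2d-6},&d\le3,\\ CHR^4,&d=4.\end{cases}\tag{A.5}$$

Let $\Omega_H$ be the event that every box $K\subset[-3R,3R]^d$ satisfies
$$n|\mu_+(K)-\gamma(K)|\le\sqrt{L_K\,n\gamma(K)}+L_K,\qquad L_K=\sup_KL.$$

**Lemma A.2.** $\mathbb P(\Omega_H^c)\le R^C\exp(-cH^{1/100})$.

*Proof.* In the rank model, $n\mu(K)$ arises from repeated sampling without replacement. Such sampling has smaller exponential moments than sampling with replacement (Hoeffding, 1963). Applying this coordinate by coordinate gives the binomial Bernstein inequality.

A box with $\log_+\sup_K\rho\in[k,k+1)$ lies between two boxes with corners on a grid of mesh $e^{-k}R^{-d}$, whose $n\gamma$-measures differ by $O(1)$. There are at most $(Re^k)^C$ such grid boxes. Take a union bound over them and over $k\ge0$.

Finally, any $k$ sample points have joint law at most $e^{dk}\nu^{\otimes k}$. So the probability that $k$ or more points are projected is at most $(Cn\nu(B_+^c))^k\le e^{-k}$. ∎

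### A.2 Bounds on the Optimal Displacement

Let $T=\nabla\varphi$ be the optimal map from $\gamma_+$ to $\mu_+$. Here $\varphi$ is a maximum of affine functions with slopes in $B_+$. Define
$$\psi=\varphi-\tfrac12|x|^2,\qquad v=\nabla\psi,\qquad g(y)=\min_{x\in B_+}\{\psi(x)+\tfrac12|x-y|^2\},$$
normalized by $\gamma(\psi)=0$. Convexity of $\varphi$ gives
$$\sup_{B(x,r)}(|\psi|+r|v|)\le C\big(r^2+\operatorname{avg}_{B(x,2r)}|\psi|\big).\tag{A.6}$$

**Lemma A.3.** *On $\Omega_H$, the following hold for $x\in B_+$ and $y\in\partial\varphi(x)$.*

*(a) If $x\in B[H^{3/4}]$, then $|y-x|\le R^{-1-c}$.*

*(b) $|y-x|\le C\log R/R$ and $|\psi(x)|+|g(x)|\le C(\log R/R)^2$.*

*(c) If $y\in B[H]$, then $x\in B[H/2]$.*

*Proof.* Matching within cubes of side $n^{-1/20}$ gives $W_2(\mu_+,\gamma_+)\le n^{-c}$. By the Poincaré inequality and (A.6), $|\psi|+|v|\le n^{-c}$ on $B(0,5)$. The function minimized in the definition of $g$ is convex, so also $|g|\le n^{-c}$ on $B(0,4)$.

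Let $a=10^{-3}$ and $b=R^{-2}(H^{1/2}/N)^a$. This function is convex, $\nabla b=abx$, and $\mathcal Lb\ge a|x|^2b/2$ for $|x|\ge3$. We claim that
$$\Psi\le b+n^{-c}\qquad\text{for }\Psi=\psi\text{ and for }\Psi=-g.\tag{A.7}$$
In both cases $\Psi+|x|^2/2$ is convex, with subgradients in $B_+$. Its subdifferential supports a coupling of $(\lambda_1,\lambda_2)$, equal to $(\gamma_+,\mu_+)$ or $(\mu_+,\gamma_+)$, respectively.

It suffices to exclude a global maximum of $\Psi-b$ at a point with $|x_0|\ge4$. At such a point $x_0+\nabla b(x_0)\in B_+$. This forces $R^2b(x_0)\le C\log R$, and hence $N_0:=N(x_0)\ge H^{1/4}$.

Put $\delta=N_0^{-2a}$ and $h=\delta/R$. On $B(x_0,1/R)$ we have $\mathcal Lb\gg\delta$ and $|\nabla^2b|\le1/\delta$. (When $|x_0|\le R/2$, use $N_0\ge\sqrt n$.) Define
$$\tilde b=b+\delta|x-x_0|^2,\qquad \omega=\Psi-\tilde b-(\Psi-\tilde b)(x_0),\qquad f=(\omega+\delta h^2)_+ .$$
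Then $\omega\le-\delta|x-x_0|^2$ everywhere. Semiconvexity gives $\omega\ge-C|x-x_0|^2/\delta$ on $B(x_0,2h)$. Thus $f$ is supported in $B(x_0,h)$, is $C/R$-Lipschitz, and satisfies
$$n\gamma(f)\ge cR^{-2}N_0\delta^{2d+3}.$$

The map $S=\mathrm{id}+\nabla\tilde b$ is a diffeomorphism with 1-Lipschitz inverse. If $y$ is a subgradient of $\Psi+|x|^2/2$ at $x$, adding the two subgradient inequalities gives $\omega(S^{-1}y)\ge\omega(x)$. Therefore
$$\lambda_1(f)\le\lambda_2(f\circ S^{-1}).$$
On the other hand, $\gamma(Sx)\det\nabla S(x)\le e^{-\mathcal L\tilde b(x)}\gamma(x)$, and $\mathcal L\tilde b\ge\delta$ on the support of $f$. Therefore
$$\gamma(f\circ S^{-1})\le e^{-\delta}\gamma(f).$$

Both test functions are $C/R$-Lipschitz. Each is supported in a ball of radius $C/R$ on which $N\le CN_0$ and $L\le CN_0^{1/25}$. Approximate them by constants on cubes of side $N_0^{-1/20}/R$. On $\Omega_H$, replacing $n\lambda_i$ by $n\gamma$ then changes their integrals by at most $CR^{-2}N_0^{19/20}$. The last three displays give $\delta^{2d+4}\le CN_0^{-1/20}$. This is false because $24a<1/20$, and (A.7) follows.

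Since $g\le\psi$ on $B_+$, we obtain $|\psi|\le b+n^{-c}$ there. This is at most $R^{-2-c}$ on $B[H^{2/3}]$, so (A.6) gives (a).

For (b), choose $z\in B[H^{3/4}]$ within $C\log R/R$ of $(x+y)/2$. Monotonicity gives
$$\tfrac14|y-x|^2-|z-\tfrac12(x+y)|^2=(y-z)\cdot(z-x)\le v(z)\cdot(z-x).$$
With (a), this bounds $|y-x|$. Radial integration then bounds $\psi$, and the Lipschitz bound on $\psi$ bounds $\psi-g$.

Part (c) follows from (a) if $x\in B[H^{3/4}]$. Otherwise, monotonicity between $x$ and its radial projection $z$ onto that ball gives $|y|\ge|z|-R^{-1-c}$, so $y\notin B[H]$. ∎

Fix a smooth radial probability density $\kappa$ supported in the unit ball, and put $\kappa_r=r^{-d}\kappa(\cdot/r)$.

**Lemma A.4.** *On $\Omega_H$, $|y-x|\le Cs(x)$ for all $x\in B_+$ and $y\in\partial\varphi(x)$.*

*Proof.* Let $\tilde s=s+s(0)$. Since $\beta d\le1$,
$$(\mathcal L+1)\tilde s\ge\beta(1-\beta)|x|^2s+s(0)\ge c\langle x\rangle^2\tilde s.\tag{A.8}$$
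Suppose that $\max|y-x|/\tilde s(x)\to\infty$ along a sequence of configurations in $\Omega_H$ with $n\to\infty$. Let $(x_0,y_0)$ attain the maximum, and put $D=|y_0-x_0|$ and $\ell=1/\langle x_0\rangle$.

Lemma A.3(b) forces $x_0\in B[H^{3/4}]$. Part (a) then gives $s(x_0)\ll D\ll\ell$ and $N(x_0)/H\to\infty$. By maximality, $|v|\le C_MD$ on $B(x_0,M\ell)$ for each fixed $M$. We pass to subsequences freely.

*Step 1: scale $D$.* Rescale $\partial\varphi$ about $(x_0,x_0)$ by $D$. The rescaled convex potentials converge locally uniformly to some $\varphi_\infty$ with bounded displacement. Since $\rho(x_0)D^d/L(x_0)\to\infty$, both rescaled and normalized measures converge vaguely to Lebesgue measure. By Lemma A.3(a) and (c), no mass enters from outside $B(x_0,\ell)$.

Hence $\nabla\varphi_\infty$ preserves Lebesgue measure, so $\det\nabla^2\varphi_\infty=1$ in the Alexandrov sense. The Jörgens–Calabi–Pogorelov theorem states that every entire convex solution of this equation is quadratic (see Figalli, 2017). A bounded displacement is therefore a constant vector $\xi$. Thus $v/D\to\xi$ uniformly on each $B(x_0,MD)$, and $|\xi|=1$.

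*Step 2: intermediate scales.* Let $\zeta\in C_c^\infty$ and $D\le r\le\ell$. Test $T_\#\gamma_+=\mu_+$ against $\zeta((\cdot-x_0)/r)$ and use Taylor's formula. Bound the integral against $\mu_+-\gamma$ by box discrepancies, integrating by parts once in each coordinate. This gives
$$\Big|\int\nabla\zeta(z)\cdot v(x_0+rz)\frac{\gamma(x_0+rz)}{\gamma(x_0)}\,dz\Big|\le C_\zeta\Big(e(r)+\frac{D^2}r\Big),\qquad e(r)^2=\frac{L(x_0)r^{2-d}}{\rho(x_0)}.\tag{A.9}$$
By Newton's theorem, $\kappa_2-\kappa_1=\Delta\omega$ for some $\omega\in C_c^\infty$. Take $\zeta=\partial_j\omega$. Since $v$ is a gradient,
$$|v*\kappa_{2r}(x_0)-v*\kappa_r(x_0)|\le C\{e(r)+D^2/r+Dr/\ell\}.\tag{A.10}$$
By the lower bounds on $\rho s^d$, the sum of $e(r)$ over dyadic $r\in[s(x_0),1]$ is at most $Cs(x_0)$. Sum (A.10) from scale $MD$ to scale $\theta\ell$, and let $n\to\infty$ and then $M\to\infty$. We obtain
$$\limsup|v*\kappa_{\theta\ell}(x_0)/D-\xi|\le C\theta .$$

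*Step 3: scale $\ell$.* Let $\ell x_0\to p$ and $\ell^2\to\tau$, and set $\mathcal L_\infty=-\Delta+(p+\tau z)\cdot\nabla$. The fields $v(x_0+\ell z)/D$ converge locally weakly to a gradient $w$. By (A.9), its potential is annihilated by $\mathcal L_\infty$. So $w$ is smooth and $(\mathcal L_\infty+\tau)w=0$. Step 2 gives $w(0)=\xi$.

Let $s_\infty$ be the limit of $\tilde s(x_0+\ell z)/\tilde s(x_0)$. The function $s_\infty-\xi\cdot w$ is nonnegative and vanishes at zero. Hence $(\mathcal L_\infty+\tau)s_\infty(0)\le0$, which contradicts (A.8). ∎

### A.3 The Approximating Quadratic Statistic

Let $\chi\in[0,1]$ be a fixed smooth function of $N/H$ that equals one on $B[2H]$ and vanishes outside $B[H]$. Define
$$A\zeta(x)=\chi(x)\int\zeta(x+s(x)z)\kappa(z)\,dz,\qquad A_q\zeta=(A\zeta)\circ q .$$
For $x\in B[H/3]$, both $s$ and $\gamma$ vary by bounded factors on $B(x,Cs(x))$. So averaging over balls of radius $\theta s(x)$, $0<\theta\le C$, is uniformly bounded from $L^2(\gamma)$ to $L^2(B[H/3],\gamma)$. Also $|\nabla^ks|\le C\langle x\rangle^ks$, and $s\asymp1/R$ where $\chi$ varies. Differentiating under the integral gives
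$$\sup_{B(x,Cs(x))}|\nabla^kA\zeta|\le C'\operatorname{avg}_{B(x,C's(x))}\mathsf m_k\qquad(x\in B[H/2],\ k=0,1,2),\tag{A.11}$$
$$\|1_{B[H/2]}\,s^{-1}\nabla^{k-1}(A\zeta-\zeta)\|\le C\|\mathsf m_k\|\qquad(k=1,2).\tag{A.12}$$
In particular, for either choice of $q$, the operator $A_q$ is uniformly bounded and
$$\|A_q\zeta-\zeta\|\le C\|\mathsf m_1\|/R,\qquad\|\nabla A\zeta-\nabla\zeta\|\le C\|\mathsf m_2\|/R.\tag{A.13}$$

Define $V(y)\in L^2(\gamma)$, with norm written $|V(y)|$, by $\langle V(y),f\rangle=n^{-1/2}(AG^{1/2}f)(y)$. Put
$$\Xi=n(\mu-\nu)(V),\qquad Q_H=|\Xi|^2,\qquad u=n^{-1/2}G^{1/2}\Xi .$$
Let $v_*(x)$ be the essential supremum of $|v|$ on $B(x,C_1s(x))$, for a large constant $C_1$. Set
$$\mathcal R_H=n\int_{B[H/3]}s^2v_*^2\,d\gamma+(\log R/R)^4\,n(\mu+\gamma)(B[2H]^c).$$

**Lemma A.5.** *On $\Omega_H$, $\ n\|\psi-u\|^2+n(\mu_++\nu_+)((g-Au)^2)\le C\mathcal R_H$.*

*Proof.* Let $\zeta$ be a centered polynomial with $\|\mathcal L\zeta\|=1$. Then $\langle u,\mathcal L\zeta\rangle=(\mu-\nu)(A\zeta)$ and $\langle\psi,\mathcal L\zeta\rangle=\langle v,\nabla\zeta\rangle$. By Lemma A.3(c), their difference is
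$$\int_{B[H/2]}\{(A\zeta)\circ T-A\zeta-v\cdot\nabla A\zeta\}\,d\gamma+\langle v,\nabla A\zeta-\nabla\zeta\rangle+(\gamma-\nu)(A\zeta).$$
By Lemma A.4, (A.1), (A.11) and (A.12), the first two terms are at most
$$C\|1_{B[H/2]}sv\|+CR^{-1}\|1_{B[H/2]^c}v\|\le C(\mathcal R_H/n)^{1/2}.$$
Here we used Lemma A.3(b) inside $B_+$ and $|v|\le2|x|$ outside it. The third term is at most $C\|1_{B[H/2]}/\rho\|\le C(nHR^2)^{-1/2}$, which satisfies the same bound. This proves the estimate on $\psi-u$.

On $\Omega_H$ we have $(\mu+\nu)(B(x,Cs(x)))\le C'\gamma(x)s(x)^d$ for $x\in B[H/3]$. By Fubini's theorem,
$$(\mu_++\nu_+)((Af)^2)\le C\|f\|^2.\tag{A.14}$$
Apply this to $f=\psi-u$. It remains to bound $g-A\psi$.

Let $y\in B[2H]$. By Lemma A.3(a) and convexity, a minimizer in the definition of $g(y)$ is within $CR^{-1-c}$ of $y$. By Lemma A.4 it is then within $Cs(y)$. Hence $|g-A\psi|(y)\le Cs(x)v_*(x)$ for all $x\in B(y,s(y))$. Square, average over $x$, and use Fubini's theorem again. On $B_+\setminus B[2H]$, use Lemma A.3(b). ∎

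Write $\varsigma^2=\log R,\ R^2,\ R^6$ for $d=2,3,4$, and put $M_H=A_qGA_q^*$.

**Lemma A.6.** *The following hold for either choice of $q$.*

*(a) $\sup|V|\le CH^{-1/4}/R$, $\ n\nu(|V|^4)\le C\varsigma^2/R^2$, and $\|A_qG\|_{HS}^2\le CR^6$. If $d=2$, then $n\nu(|V|^2)\le CR^4$.*

*(b) $2\|\Pi M_H\Pi\|_{HS}^2$ has the asymptotics claimed for $\sigma_n^2$ in the model that defines $\Pi$.*

*(c) If $d=2$, then $\|M_{H_0}-M_{H_1}\|^2_{HS}\le C\varsigma^2/R$.*

*Proof.* Let $G'=\int_0^1e^{-t\mathcal L}dt$. We multiply all kernels by $\sqrt{\gamma(x)\gamma(y)}$, so that they act on Lebesgue $L^2$. With $r=|x-y|$ and $\theta=\tanh(t/2)$, Mehler's formula gives the kernel of $G'$:
$$\Gamma(x,y)=\int_0^1\{2\pi(1-e^{-2t})\}^{-d/2}\exp\Big(-\frac{r^2}{8\theta}-\frac{\theta|x+y|^2}8\Big)dt.$$
Let $\mathsf g(r)=r^{2-d}$ for $d\ge3$ and $\mathsf g(r)=\log(2+1/r)$ for $d=2$. With $m=\langle x\rangle+\langle y\rangle$, the exponent is at most $C-c(r^2/t+tm^2)$. Hence
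$$\Gamma\le C\mathsf g(r)e^{-cmr},\qquad m\Gamma+|\nabla\Gamma|\le Cr^{1-d}e^{-cmr}.\tag{A.15}$$

Since $G\le CG'$ as quadratic forms, $|V|^2\le C\mathsf g(s)/\rho\le Cs^2H^{-1/2}$ on $B[H]$. With (A.5), this gives the bounds on $V$. The kernel of $A_qG'$ is at most $C1_{B[H/2]}(x)\mathsf g(r+s(x))e^{-cr}$, and $G-G'$ has exponentially decaying eigenvalues. This completes (a).

Next, compare the kernel of $A_qG'A_q^*$ with $\Gamma_0=1_{B[H]}(x)\,\Gamma\,1_{r>s(x)}$. There are two errors.

- *Averaging.* If $r\ge8(s(x)+s(y))$, averaging changes $\Gamma$ by at most $C(s(x)+s(y))r^{1-d}e^{-cmr}$. For closer pairs the average is $O(\mathsf g(s(x)))$. The squared $L^2$ error is at most $C\int_{B[H/2]}s^d\mathsf g(s)^2dx$. This is $O(R^{-2}\log^2R)$, $O(1)$ and $O(R^4)$ for $d=2,3,4$.
- *Cutoffs.* These differ only if $x\in B[H/2]$ and one of $x,y$ lies outside $B[3H]$. Then $m\ge R/2$, and $r>s(x)$ forces $r\ge c/R$. By (A.15), the squared error is $O(R^{2d-6})$.

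By (A.13), $A_q(G-G')A_q^*$ is within $C/R$ of $G-G'$ in Hilbert–Schmidt norm. For $d\le3$, removing $1_{r>s(x)}$ costs no more than the averaging error. Therefore
$$\|M_H-1_{B[H]}G\|_{HS}^2\le C\varsigma^2/R\quad(d\le3),\qquad\|M_H-\Gamma_0\|_{HS}^2\le CR^4\quad(d=4).$$
For $d=2$, the shell $B[H_0]\setminus B[H_1]$ has area $O(\log R)$, and $\int\Gamma^2dy\le C/R$ on it by (A.15). This proves (c).

For (b) with $d\le3$, we use
$$\|1_BG\|_{HS}^2=\int_0^\infty t\int_B\Big[\frac{e^{-\theta|x|^2/2}}{\{2\pi(1-e^{-2t})\}^{d/2}}-\gamma(x)\Big]dx\,dt .$$

*The case $d=2$.* Let $2\sqrt K$ be the radius of $B[H]$, so that $K\sim(\log n)/2$. With $w(t)=\sum_{k\ge1}(k+1)te^{-kt}$, the integral equals
$$\int_0^\infty w(t)(1-e^{-2K\theta})\,dt-\int_0^\infty t(e^{-2K\theta}-e^{-2K})\,dt .$$
The second term tends to zero. Since $t-2\theta=O(t^3)$, replacing $2\theta$ by $t$ changes the first by $o(1)$. What remains is
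$$\sum_{k\ge1}(k+1)\{k^{-2}-(k+K)^{-2}\}=\log K+\gamma_E+1+\pi^2/6+o(1).$$

*The case $d=3$.* The range $t\ge1$ contributes $O(1)$. The integral over $t\le1$ is asymptotic to $1/(4\pi|x|)$ as $|x|\to\infty$. The total is asymptotic to $R^2/2=\log n$.

*The case $d=4$.* On $B[H]$, we have $\Gamma\sim1/(4\pi^2r^2)$ uniformly for $r\le R^{-2}$. Larger $r$ contribute $O(R^4\log R)$. Also $\log(1/s)=(R^2-|x|^2)/8+O(\log R)$. Thus
$$\|\Gamma_0\|_{HS}^2\sim\frac1{8\pi^2}\int_{|x|\le R}\frac{R^2-|x|^2}8\,dx=\frac{R^6}{384}=\frac{(\log n)^3}{48}.$$

It remains to insert $\Pi$. Put $\Pi^\perp=I-\Pi$. Then
$$\|\Pi M_H\Pi\|_{HS}^2=\|M_H\|_{HS}^2-2\|M_H\Pi^\perp\|_{HS}^2+\|\Pi^\perp M_H\Pi^\perp\|_{HS}^2 .$$
For $d=2$, $M_H\Pi^\perp\to G\Pi^\perp$ in Hilbert–Schmidt norm. The correction therefore tends to $-\|G\Pi^\perp\|_{HS}^2$, which is $-\pi^2/3$ in the rank model and zero in the i.i.d. model.

For $d\ge3$, $\Pi^\perp$ is a fixed linear combination of conditional expectations $E$ given at most one coordinate. These preserve positivity, and $0\le\Gamma_0\le\Gamma$. So $\|\Gamma_0E\|_{HS}\le\|G'E\|_{HS}\le C$, and the correction is $o(\varsigma^2)$. ∎

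The last lemma applies to any Hilbert-valued $V$, and to any law $\nu$ in the i.i.d. model. Let $\widetilde V$ be $V$ centered under $\nu$. In the rank model, also subtract its conditional means given each single coordinate. Then $\Xi=n(\mu-\nu)(V)=n\mu(\widetilde V)$. Put $\Sigma=n\nu(\widetilde V\otimes\widetilde V)$.

**Lemma A.7.** *Suppose $|V|\le\varepsilon\to0$, $\ n\nu(|V|^4)\le\varepsilon^2\varsigma^2$, and $\operatorname{tr}\Sigma^2\le C\varsigma^2$. For any self-adjoint contraction $J$,*
$$\operatorname{Var}\langle\Xi,J\Xi\rangle=2\operatorname{tr}\{(J\Sigma)^2\}+O(\varepsilon\varsigma^2).$$
*If also $\|\Sigma\|_{op}\le C$ and $\operatorname{tr}\Sigma^2\ge c\varsigma^2$, then the standardized $|\Xi|^2$ converges to $N(0,1)$.*

*Proof.* By (A.3), the diagonal terms have variance $O(\varepsilon^2\varsigma^2)$. Let $U$ be the sum of the off-diagonal terms. Expand $\mathbb EU^k$ over loopless multigraphs with $k$ edges, whose vertices are distinct observations.

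In the rank model, distinct observations have distinct values in each coordinate. Remove this restriction by Möbius inversion over one partition of the vertices per coordinate. Vertices in a block then share that coordinate, and all other coordinates are independent. Call the connected components formed by these blocks *clusters*. In the i.i.d. model, every cluster is a single vertex.

Up to a bounded coefficient, each term is a contraction of one expected tensor per cluster. A cluster with $w$ vertices has weight $n^{w-j}$, where $j=\sum_{\text{blocks}}(\text{size}-1)\ge w-1$. First contract the edges inside each cluster. Repeated Cauchy–Schwarz then bounds the term by the product of the Hilbert–Schmidt norms of the weighted tensors. For a cluster of total degree $l$, these norms are as follows.

- If $l\ge4$, Hölder's inequality gives at most $n\nu(|\widetilde V|^l)\le C\varepsilon^2\varsigma^2$.
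- A single vertex gives $0$ if $l=1$, the tensor $\Sigma$ if $l=2$, and norm at most $C\varepsilon\|\Sigma\|_{HS}$ if $l=3$.
- If $w\ge2$ and $j\ge w$, the weight is at most one, so the norm is at most $C\varepsilon$.
- If $w\ge2$ and $j=w-1$, the blocks form a hypertree. At least two vertices then share only one coordinate. If $l\le3$, one of them has degree one, and integrating its other coordinates gives zero.

Every cluster other than a single vertex of degree two is thus $O(\varepsilon\varsigma^{l/2})$. The terms made only of such vertices have coefficient $1+O(1/n)$ and are those of Wick's formula. Hence
$$\mathbb EU^k=\mathbb E\{\langle\mathcal N,J\mathcal N\rangle-\operatorname{tr}J\Sigma\}^k+O_k(\varepsilon\varsigma^k),\qquad\mathcal N\sim N(0,\Sigma).$$
The cases $k=1,2$ give the variance. For $J=I$, the $k$th cumulant of the Gaussian quadratic form is $2^{k-1}(k-1)!\operatorname{tr}\Sigma^k=O_k(\varsigma^2)$ for $k\ge2$. The method of moments gives normality. ∎

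## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorems 2.1 and 2.2

Take $H=H_0$. Here $\Sigma$ has the same nonzero eigenvalues as $\Pi M_H\Pi$, so Lemmas A.6 and A.7 prove both theorems with $Q_H$ in place of $\mathcal C_n$. By (A.4), it suffices to show that
$$\operatorname{Var}(\mathcal C_+-Q_H)=\begin{cases}O(R^{2d-5}\log^4R),&d\le3,\\ o(R^6),&d=4.\end{cases}\tag{B.1}$$

Use the pair of Lemma A.1. Kantorovich duality and expansion of the square give
$$\mathcal C_+-\mathcal C_+'\le2n(\mu_+-\mu_+')(g),\qquad Q_H'-Q_H=2n(\mu_+'-\mu_+)(Au)+|\Xi'-\Xi|^2 .$$
Set $\mathcal E=n(\mu_++\nu_+)((g-Au)^2)$. By (A.2) and Lemma A.6(a),
$$\operatorname{Var}(\mathcal C_+-Q_H)\le C\,\mathbb E\mathcal E+C\varsigma^2/R^2 .$$

We first remove the exceptional events. On $\Omega_{H_1}^c$, which has probability at most $e^{-cR^3}$, we have $\mathcal E\le n^C$. On $\Omega_{H_1}$, apply Lemma A.5 and (A.14) at level $H_1$. On that event (A.14) also holds at level $H_0$, with constant $R^C$. Writing $u_0,u_1$ for $u$ at the two levels, we get
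$$\mathcal E\le R^C(\mathcal R_{H_1}+n\|u_0\|^2+n\|u_1\|^2).$$
By Lemma A.4, (A.3), (A.5) and Lemma A.6(a), the second moment of this bound on $\Omega_{H_1}$ is at most $R^C$. By Lemma A.2 and Cauchy–Schwarz, $\Omega_{H_0}^c$ therefore contributes less than any negative power of $R$.

On $\Omega_{H_0}$, Lemma A.5 gives $\mathcal E\le C\mathcal R_H$. For $d\le3$, Lemma A.4 and (A.5) now prove (B.1).

For $d=4$ these bounds give only $O(R^6)$, and we must improve them. Here $\rho s^4=R^2$, and the region $N<R^{100}$ contributes $O(R^4\log^4R)$. Since $v_*/s$ is bounded on $\Omega_H$, it suffices to show that
$$1_{\Omega_H}\,v_*(x_n)/s(x_n)\to0\quad\text{in probability, for every deterministic sequence }x_n\in B[R^{100}].\tag{B.2}$$

Put $D=s(x_n)$. Since $\rho(x_n)D^4\to\infty$, (A.3) shows that $\mu$, rescaled by $D$ about $x_n$ and normalized, converges vaguely to Lebesgue measure in probability. Also $\mathbb E[1_{\Omega_H}n\|\psi\|^2]\le CR^6$, by Lemmas A.5 and A.6(a). Restrict to subsets of $\Omega_H$, of probability tending to one, on which this vague convergence is uniform and $n\|\psi\|^2\le R^7$.

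Take any sequence of such configurations. Step 1 of Lemma A.4 gives a subsequence on which $v/D$ tends to a constant $\xi$, uniformly on each $B(x_n,MD)$. Now $e(r)\le CD^2/r$. Summing (A.10) from scale $MD$ to scale $R^{-2}$, and then letting $M\to\infty$, gives $v*\kappa_{R^{-2}}(x_n)/D\to\xi$. But integration by parts gives
$$|v*\kappa_{R^{-2}}(x_n)|\le CR^6\{R^7/\rho(x_n)\}^{1/2}=o(D).$$
Hence $\xi=0$, which proves (B.2). ∎

### B.2 Proof of Theorem 3.1

Take $d=2$ and $H=H_1$, with the rank projection $\Pi$. Write $\eta=\eta_n$, $\overline V=\Pi V$ and $\Xi^*=\sum_i\overline V(Z_i)$.

*Step 1: a Hájek representation under the null.* The empirical measure of $n$ standard normal variables satisfies $n\mathbb EW_2^2\le C\log\log n$ (Bobkov and Ledoux, 2019, Corollary 6.14). The coupling $q$ gives $nW_2^2(\nu,\gamma)\le CR^2$. Since monotone matching is optimal on the line,
$$\mathbb E\sum_i|\widehat Z_i-Z_i|^2\le CR^2.\tag{B.3}$$
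By (A.11) and $\rho s^2\ge cH$, the maps $V$ and $\overline V$ are $CH^{-1/2}$-Lipschitz.

Let $\nu^*$ be the product of the two empirical marginals of the $Z_i$. Given the order statistics, $\Xi-\Xi^*+n\nu^*(\overline V)$ is a centered linear rank statistic. By (A.3) and (B.3), its second moment is at most $CR^2/H$. By orthogonality, $\mathbb E|n\nu^*(\overline V)|^2=\gamma(|\overline V|^2)$. Lemma A.6(a) thus gives $\mathbb E|\Xi-\Xi^*|^2\le R^{-100}$ and $\mathbb E|\Xi|^2\le CR^4$.

Apply Lemma A.7 to the direct sum of the maps $V$ at levels $H_0$ and $H_1$, with $J=I\oplus(-I)$. By Lemma A.6(c), $\operatorname{Var}(Q_{H_0}-Q_{H_1})\le C\log R/R$. Put $\Sigma^*=n\gamma(\overline V\otimes\overline V)$. Together with (A.4) and (B.1), these bounds give
$$\mathbb E\big|\mathcal C_n-m_n-|\Xi^*|^2+\operatorname{tr}\Sigma^*\big|\le R^{-1/3}.$$

*Step 2: change of measure.* The likelihood ratio has null second moment at most $e^{\|\eta\|^2}=R^{o(1)}$. By Markov's inequality and Cauchy–Schwarz, the last remainder is at most one with probability tending to one under the alternative as well.

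The marginals of $P$ are Gaussian, so $\Pi\eta=\eta$. Under $P$, the mean of $\Xi^*$ is therefore $\mathsf a=G^{1/2}A^*\eta$. By (A.13),
$$|\mathsf a|^2=\langle\eta,G\eta\rangle+o(1).$$
The covariance of $\Xi^*$ differs from $\Sigma^*$ in trace norm by at most
$$\|\eta\|\{n\gamma(|\overline V|^4)\}^{1/2}+|\mathsf a|^2/n=o(1).$$
The cross term $\langle\mathsf a,\Xi^*-\mathsf a\rangle$ thus has variance $O(\|\eta\|^2)=o(\log\log n)$. Lemma A.6 with $q=\mathrm{id}$ verifies the hypotheses of Lemma A.7 for the i.i.d. sum $\Xi^*-\mathsf a$. Therefore
$$\frac{\mathcal C_n-m_n-\langle\eta,G\eta\rangle}{\sqrt{2\log\log n}}\Rightarrow N(0,1).$$

*Step 3: identification of the shift.* Let $\zeta=G\eta$ and $\delta_n=\sqrt n\,CD$, so that $\|\nabla\zeta\|^2=\langle\eta,G\eta\rangle$. We show that $\delta_n^2=\|\nabla\zeta\|^2+o(1)$.

The path $(1+t\eta/\sqrt n)\gamma$ has flux $n^{-1/2}\gamma\nabla\zeta$. Its relative density is at least $1-t$ everywhere, and at least $1-n^{-1/4}$ outside $E=\{|\eta|>n^{1/4}\}$. Bounding $W_2$ by the length of this path gives
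$$\delta_n\le(1-n^{-1/4})^{-1/2}\|\nabla\zeta\|+2\|1_E\nabla\zeta\|.$$
The Gaussian logarithmic Sobolev inequality implies $\|1_Ef\|^2\log(1/\gamma(E))\le2\|\nabla f\|^2+\|f\|^2$. Since $\gamma(E)\le n^{-1/4}$, we get
$$\delta_n\le\|\nabla\zeta\|+C\|\eta\|/R.$$

Conversely, Taylor's formula along an optimal coupling gives
$$\langle\eta,A\zeta\rangle\le\delta_n\|\nabla A\zeta\|+\delta_n^2n^{-1/2}\sup|\nabla^2A\zeta| .$$
By (A.11), $n^{-1/2}\sup|\nabla^2A\zeta|\le C\|\eta\|H^{-1/2}$. With (A.13), this yields $\|\nabla\zeta\|^2\le\delta_n\|\nabla\zeta\|+o(1)$, and hence $\|\nabla\zeta\|^2\le\delta_n^2+o(1)$.

This proves the limit law. By Theorem 2.1, the critical value is $m_n+\sigma_n(\Phi^{-1}(1-\alpha)+o(1))$, which gives the power formula. ∎
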